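# Energy-optimal control of discrete-time port-Hamiltonian systems: strict dissipativity and turnpikes at high order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimal-energy state transitions of nonlinear port-Hamiltonian (pH) systems. Sarkar, Singh, Schaller and Worthmann proved strict dissipativity and a turnpike property for a first-order discretization, with a quadratic Hamiltonian, one input, and a priori assumptions on the optimal trajectories. We show that their scheme needs such assumptions. For every $s\ge1$ we then construct an implicit scheme, of order $2s-1$ for smooth data, that does not need them and keeps lossless systems exactly lossless. If the Hamiltonian is convex along the damped directions, a step of any size $h$ dissipates at least $h/s^2$ times the continuous-time dissipation rate at the new state. The factor $1/s^2$ is optimal for this order. If this rate dominates a $\mathcal K_\infty$-function of the distance to its zero set, we obtain strict dissipativity with respect to that set, and a sum turnpike property whenever the end points can be joined through a lossless steady state. For smooth data and convex input sets, a controllability condition on the continuous-time system makes the turnpike bound uniform over all long horizons and all small step sizes.

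## 1. Introduction

Port-Hamiltonian systems come with an energy balance, which makes the supplied energy a natural cost. Minimizing it amounts to minimizing dissipation. Optimal trajectories on long horizons therefore spend most of their time near the set where no energy is dissipated. This was proved for linear systems in [2] and, under assumptions on the optimal trajectories, for nonlinear systems in [3]. The underlying property is strict dissipativity, which is also central to the analysis of economic predictive control [4].

Computations use a discretized problem, and this problem need not inherit the property. Sarkar, Singh, Schaller and Worthmann [1] exhibited the difficulty for the implicit midpoint rule. They then proved strict dissipativity and a sum turnpike property for the first-order difference and differential representation (DDR) of [5]; see [1, Theorems 9 and 15]. These theorems treat a quadratic Hamiltonian and a constant single-input map. Their turnpike is a manifold that depends on the step size, and the optimal trajectories are assumed to stay near it and in a compact set. For first-order discretizations of multi-agent problems, a turnpike result is given in [6].

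Energy-consistent integrators of high order are well developed. They include Gauss collocation [7], energy-preserving collocation [8] and Petrov–Galerkin methods with a projected gradient [9]. Discontinuous Galerkin methods for dissipative systems appear in [10, 11], stiff damping is discussed in [12], and splittings of pH systems into conservative and dissipative parts in [13, 14]. To our knowledge, these works do not give what strict dissipativity requires: a lower bound for the dissipated energy in terms of the *state at a grid point*, valid for all inputs.

In this work, we construct schemes with such a bound. We take the projected gradient from [8, 9], and the use of convexity at a jump from discontinuous Galerkin methods [10]. The new step is to let only the dissipative part of the vector field jump, and to pair that part with its own approximation of the gradient. The results of [1] are improved as follows.

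- No assumption is made on optimal trajectories. Growth of the dissipation away from its zero set is required only of the continuous-time data. For the DDR this is not enough (Proposition 3).
- The turnpike is the conservative set of the continuous-time system, whatever the step size.
- There may be several inputs, with a state-dependent input map. The Hamiltonian need only be convex along the damped directions, or semiconvex under a step-size restriction (Theorem 9).
- For smooth data the order $2s-1$ is arbitrary, and in the convex case the dissipation constant is optimal (Propositions 7 and 10).
- Under a controllability condition, feasibility and the turnpike bound hold uniformly as the step size tends to zero (Theorem 13).

The price is that the scheme is implicit. We prove solvability for all step sizes when the Hamiltonian is positive definite quadratic and the input map is bounded. For general smooth data we prove it for small steps on compact sets.

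Section 2 states the problem, and Section 3 shows the limits of the known schemes. The new representation is introduced in Section 4. Section 5 contains the dissipativity and turnpike theorems, Section 6 gives examples, and Section 7 concludes.

**Notation.** $\mathbb P_l$ is the space of scalar or vector polynomials of degree at most $l$ on $[0,1]$, with $\mathbb P_{-1}=\{0\}$. Integrals without limits are over $[0,1]$. "Smooth" means $C^\infty$. We write $f\asymp g$ if $cg\le f\le Cg$ with constants $c,C>0$.

## 2. Preliminaries and problem description

Consider the pH system
$$\dot x=f(x,u):=(J(x)-R(x))\nabla H(x)+B(x)u,\qquad y=B(x)^\top\nabla H(x),\tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb U\subset\mathbb R^m$. The Hamiltonian $H\ge0$ is $C^1$, the matrices $J,R,B$ are continuous, $J=-J^\top$, and $R=R^\top\ge0$. There are no state constraints. Solutions satisfy
$$\tfrac{\mathrm d}{\mathrm dt}H(x)=u^\top y-d(x),\qquad d(x):=\nabla H(x)^\top R(x)\nabla H(x).\tag{2}$$
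We assume that the conservative set $\mathcal M:=\{d=0\}$ is nonempty. By (2), strict dissipativity with respect to $\mathcal M$, with storage function $H$, holds along all trajectories if
$$d(x)\ge\alpha(\operatorname{dist}(x,\mathcal M))\quad\text{for all }x\in\mathbb R^n\tag{3}$$
for some $\alpha\in\mathcal K_\infty$. We say explicitly where (3) is used. A *lossless steady state* is a pair $(\bar x,\bar u)\in\mathcal M\times\mathbb U$ with $f(\bar x,\bar u)=0$.

A discretization with step size $h$ specifies steps $x_k\to x_{k+1}$, each with a supplied energy $\ell_k$. We study
$$\min\sum_{k=0}^{N-1}\ell_k\quad\text{over all discrete trajectories from }x_0\text{ to }x_N=x_f.\tag{DT-OCP}$$
As in direct transcription, every solution of the equations of an implicit scheme is an admissible step. A feasible trajectory is *near-optimal* if its cost exceeds the infimum by at most $1$.

**Definition 1** (cf. [1, Definitions 2 and 12]). (DT-OCP) is *strictly dissipative* with respect to $\mathcal M$ if there are $S\ge0$ and $\tilde\alpha\in\mathcal K_\infty$, independent of $N$, such that
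$$S(x_{k+1})-S(x_k)\le\ell_k-\tilde\alpha(\operatorname{dist}(x_k,\mathcal M))$$
along optimal trajectories. It has the *sum turnpike property* with $\alpha\in\mathcal K_\infty$ if $\sum_k\alpha(\operatorname{dist}(x_k,\mathcal M))$ is bounded along optimal trajectories, uniformly in $N$.

We recall the result to be improved. For $H(x)=\frac12x^\top Qx$ with $Q>0$ and constant $B$, the DDR reads
$$z_k=\big(I-\tfrac h2(J(x_k)-R(x_k))Q\big)^{-1}x_k,\qquad x_{k+1}=2z_k-x_k+hBu_k.\tag{4}$$
Its supply is $\ell_k=H(x_{k+1})-H(x_k)+h\|r_h(x_k)\|^2$, where $r_h(x_k)=R(x_k)^{1/2}Qz_k$. Let $\mathcal M_h=\{r_h=0\}$ and $m=1$. The hypotheses of [1] are:

1. $r_h$ is $C^2$ and has constant rank, strictly between $0$ and $n$, near $\mathcal M_h$;
2. all optimal trajectories stay in a neighborhood of $\mathcal M_h$ on which $\|r_h\|\ge c\operatorname{dist}(\cdot,\mathcal M_h)$;
3. they stay in a compact set independent of $N$;
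4. $x_0$ can be joined to $x_f$ through a steady state in $\mathcal M_h$.

Items 1 and 2 give strict dissipativity with respect to $\mathcal M_h$. All four give $\sum_k\operatorname{dist}^2(x_k,\mathcal M_h)\le C$. We address the following strengthening of [1, Problem 1].

**Problem 1.** Find discretizations of arbitrarily high order that are exactly lossless when $R\equiv0$ and inherit strict dissipativity and the turnpike property with respect to $\mathcal M$, without assumptions on the optimal trajectories.

## 3. Energy-preserving Runge–Kutta methods and the DDR

We first extend the observation of [1, Proposition 4] on the midpoint rule to a class of methods of all orders and to all storage functions. Condition (5) below is the classical condition for conserving quadratic invariants [15, Section IV.2]. All Gauss methods satisfy it.

**Proposition 2.** *Let a Runge–Kutta method have matrix $A$ and weights $\mu_i>0$ with*
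$$\mu_iA_{ij}+\mu_jA_{ji}=\mu_i\mu_j.\tag{5}$$
*Apply it to $\dot x=-x+u$, $y=x$, with one unconstrained input $u_i$ per stage $X_i$ and with $\ell=h\sum_i\mu_iu_iX_i$. For every $h>0$, every even $N$ and $x_f=x_0\ne0$, optimal trajectories exist, and all of them satisfy $|x_k|=|x_0|$ for all $k$. Hence neither property in Definition 1 holds for $\mathcal M=\{0\}$.*

*Proof.* The slopes $V=u-X$ are free, and $X=x\mathbf 1+hAV$, $x^+=x+h\mu^\top V$. By (5),
$$\tfrac12(x^+)^2-\tfrac12x^2=\ell-h\sum_i\mu_iX_i^2.$$
The total cost is thus nonnegative, and it is zero exactly when all stages vanish. In that case $|x_k|$ is constant.

It remains to attain cost zero. If $A^\top p=0$, put $v_i=p_i/\mu_i$. Then (5) gives $(\mathbf 1^\top p)^2=2p^\top Av=0$. Hence $\mathbf 1=Aq$ for some $q$. The choice $V=-xq/h$ gives $X=0$ and $x^+=\pm x$ with a fixed sign, so $x_N=x_0$. Finally, summing a strict dissipation inequality would give $N\tilde\alpha(|x_0|)\le0$. ∎

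Methods such as implicit Euler avoid this oscillation, but they dissipate energy even when $R\equiv0$. The DDR fails for a different reason. Consider $x=(\xi,\zeta)\in\mathbb R\times\mathbb C\cong\mathbb R^3$, $H=\frac12\|x\|^2$, $\mathbb U=\mathbb R$, and
$$\dot\xi=-\rho(\xi)\xi+u,\qquad\dot\zeta=\mathrm i\,\omega(\xi)\zeta,\qquad\rho(\xi)=1+\xi^6,\quad\omega(\xi)=\frac{\xi^2}{1+\xi^4}.\tag{6}$$
Here $\mathcal M=\{\xi=0\}$, and (3) holds with $\alpha(r)=r^2$.

**Proposition 3.** *Fix any $h>0$ and apply the DDR to (6) with $x_0=(0,1)$ and $x_f=(0,-1)$. Then $\mathcal M_h=\mathcal M$, and items 1 and 4 of Section 2 hold. For all large $N$, optimal trajectories exist, and each of them satisfies*
$$\sum_k\operatorname{dist}^2(x_k,\mathcal M)\ge cN^2$$
*with $c>0$ independent of $N$. Neither property in Definition 1 holds.*

*Proof.* The only nonzero component of $r_h$ is $\rho^{1/2}\xi/(1+h\rho/2)$. This gives $\mathcal M_h=\mathcal M$ and item 1. The values $\xi_1,\dots,\xi_{N-1}$ are free, and $\zeta_{k+1}=e^{\mathrm i\vartheta(\xi_k)}\zeta_k$ with $\vartheta=2\arctan(h\omega/2)\ge0$. With $d_h:=h\|r_h\|^2$, the problem is
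$$\min\sum_{k=1}^{N-1}d_h(\xi_k)\quad\text{subject to}\quad\sum_{k=1}^{N-1}\vartheta(\xi_k)\in\pi+2\pi\mathbb Z.$$
With constants depending on $h$,
$$\vartheta(\xi)\asymp\frac{\xi^2}{1+\xi^4},\qquad d_h(\xi)\asymp\frac{\vartheta(\xi)}{1+\xi^2}.$$
For large $N$ there is $\xi\ge1$ with $\vartheta(\xi)=\pi/(N-1)$, and then $\xi^2\asymp N$. Using this value at every intermediate step is feasible and costs $O(1/N)$. Since $x_0$ is a steady state in $\mathcal M$, item 4 follows. Both $d_h$ and $\vartheta$ vanish at $0$ and at infinity. A minimizer therefore exists on the one-point compactification of $\mathbb R$, and any entry $\infty$ may be replaced by $0$.

Every minimizer satisfies $\sum_k\vartheta(\xi_k)/(1+\xi_k^2)\le C_1/N$. The steps with $1+\xi_k^2\le N/C_1$ thus contribute a total angle of at most $1$. The other steps contribute at least $\pi-1$ in total, and $O(1/N)$ each. Hence at least $c'N$ steps have $\xi_k^2>N/C_1-1$. This proves the estimate and excludes the turnpike property. As the cost is bounded, it also excludes strict dissipativity. ∎

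Thus the hypotheses on optimal trajectories in [1] cannot be removed without changing the scheme.

## 4. Gauss–Radau representation

Fix $s\ge1$. Let $L_l$ be the Legendre polynomials on $[0,1]$, normalized by $L_l(1)=1$. Then $L_l(0)=(-1)^l$, $L_l'(1)=l(l+1)$ and $\int L_l^2=1/(2l+1)$. We use two classical quadrature rules [16, Section IV.5].

- The Gauss nodes $a_1,\dots,a_s\in(0,1)$ are the zeros of $L_s$. Their weights $w_i>0$ give a rule that is exact on $\mathbb P_{2s-1}$.
- The Radau nodes $c_1<\dots<c_s=1$ are the zeros of $L_s-L_{s-1}$. Their weights $b_i>0$ give a rule that is exact on $\mathbb P_{2s-2}$, and $b_s=1/s^2$.

Let $\Pi$ be the $L^2$-projection onto $\mathbb P_{s-1}$. Put $L=L_{s-1}$ and $\kappa=\frac12(L_s+L_{s-1})$. Since $\kappa(0)=0$, $\kappa(1)=1$ and $\kappa\perp\mathbb P_{s-2}$, integration by parts gives
$$\int\kappa'q=q(1)\qquad\text{for }q\in\mathbb P_{s-1}.\tag{7}$$

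**Definition 4.** Let $x\in\mathbb R^n$ and $u_1,\dots,u_s\in\mathbb U$. For $\mathbb R^n$-valued $G,F\in\mathbb P_{s-1}$, set
$$\begin{aligned}
Z(\tau)&=x+h\int_0^\tau(G-F),& x^+&=Z(1),\\
j&=\int LF,& X&=Z+h\kappa j,\\
e&=\Pi\nabla H(X),&\hat e&=e+\big(\nabla H(x^+)-e(1)\big)L.
\end{aligned}$$
A *step of the Gauss–Radau representation* (GRR) from $x$ to $x^+$ is a solution $(G,F)$ of
$$G(a_i)=J(X(a_i))\,e(a_i)+B(X(a_i))\,u_i,\qquad F(c_i)=R_i\,\hat e(c_i),\qquad i=1,\dots,s.\tag{8}$$
Here $R_i=\sigma_iR(Z(c_i))$, with $\sigma_s=1$ and
$$\sigma_i=\frac{1+\|R(x)\|}{\max\{1+\|R(x)\|,\ \|R(Z(c_i))\|\}}\quad\text{for }i<s.$$
The outputs and the supplied energy are
$$y_i=B(X(a_i))^\top e(a_i),\qquad\ell=h\sum_iw_iu_i^\top y_i.$$

The polynomial $G$ carries the conservative part and the input, and $F$ carries the dissipation. The state follows $X$ and then jumps by $-hj$ to $x^+$. The approximate gradient $\hat e$ is exact at the new state: $\hat e(1)=\nabla H(x^+)$.

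The factors $\sigma_i$ serve only to ensure solvability for large steps. They equal $1$ if $R$ is constant or $Z$ is close to $x$. The integrals defining $e$ are taken exactly; for polynomial $H$, a quadrature rule does this.

For $s=1$ the scheme is a discrete-gradient step for the lossless controlled system, followed by an implicit Euler step for $\dot x=-R\nabla H$. Thus the input is grouped with $J$, whereas the DDR groups $J$ with $R$.

**Lemma 5.** *Every GRR step satisfies $H(x^+)-H(x)=\ell-D$, where*
$$D=h\sum_{i=1}^sb_i\,\hat e(c_i)^\top R_i\hat e(c_i)+\beta,\qquad\beta=H(x^++hj)-H(x^+)-h\nabla H(x^+)^\top j.\tag{9}$$
*Moreover:*

*(i) If $R\equiv0$, then $D=0$.*

*(ii) If $H(x)=\frac12x^\top Qx$ with $Q>0$, then $\hat e(c_i)=QZ(c_i)$ and*
$$D=h\sum_ib_i\sigma_id(Z(c_i))+\tfrac{h^2}2j^\top Qj.$$
*In this case $D=0$ if and only if all $Z(c_i)$ lie in $\mathcal M$.*

*(iii) If $(\bar x,\bar u)$ is a lossless steady state, then for every $h$ the inputs $u_i=\bar u$ admit a step from $\bar x$ to $\bar x$ with $\ell=0$.*

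*Proof.* We have $X(0)=x$, $X(1)=x^++hj$, and $X'=h(G-F+\kappa'j)\in\mathbb P_{s-1}$. By (7),
$$H(x^++hj)-H(x)=\int e^\top X'=h\int e^\top G-h\int e^\top F+h\,e(1)^\top j.$$
Gauss quadrature and the skew-symmetry of $J$ give $h\int e^\top G=\ell$. By the definitions of $\hat e$ and $j$,
$$\int e^\top F-e(1)^\top j=\int\hat e^\top F-\nabla H(x^+)^\top j.$$
Radau quadrature is exact for $\hat e^\top F\in\mathbb P_{2s-2}$, and (9) follows.

In (i), we have $F=0$ and $j=0$.

In (ii), the polynomials $QZ-QX$, $QX-e$ and $e-\hat e$ lie in $\mathbb P_s$ and are orthogonal to $\mathbb P_{s-2}$. Their sum $QZ-\hat e$ vanishes at $1$. It is therefore a multiple of $L_s-L_{s-1}$ and vanishes at all $c_i$. This gives the formula for $D$. If all $Z(c_i)$ lie in $\mathcal M$, then $F=0$, and so $D=0$. The converse follows from $\sigma_i>0$.

In (iii), $R(\bar x)\nabla H(\bar x)=0$, so $G=F=0$ solves (8). Then (9) gives $\ell=0$. ∎

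Equations (8) form a fixed-point problem $(G,F)=\mathcal T_h(G,F)$, in which the continuous map $\mathcal T_h$ interpolates the right-hand sides. We first solve it in the setting of [1].

**Proposition 6.** *Let $H(x)=\frac12x^\top Qx$ with $Q>0$, and let $B$ be bounded. Then (8) has a solution for all $s$, $h>0$, $x$ and $u_1,\dots,u_s$. If $\mathbb U$ is compact, every feasible problem (DT-OCP) has a minimizer.*

*Proof.* By Schaefer's fixed-point theorem, it suffices to bound the solutions of $(G,F)=\lambda\mathcal T_h(G,F)$ uniformly in $\lambda\in[0,1]$. The constants below may depend on $h$ and on bounds for $x$ and the $u_i$.

The proof of (9) applies with $J,R_i,B$ multiplied by $\lambda$. Hence
$$h\sum_ib_i\,\hat e(c_i)^\top\lambda R_i\hat e(c_i)+\tfrac{h^2}2j^\top Qj\le C(1+\|X\|).$$
For $i<s$ we have $\|R_i\|\le1+\|R(x)\|$, so this bounds $\|F(c_i)\|^2$ by $C(1+\|X\|)$. The identity $j=\sum_ib_iL(c_i)F(c_i)$ then gives the same bound for $\|F(c_s)\|^2$. Since $\|X\|\le C(1+\|F\|+\|G\|)$, we obtain
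$$\|F\|^2\le C(1+\|G\|).$$

To bound $G$, we use the weights from the classical existence proof for Gauss methods [16, Section IV.14]. Write $Y(\tau)=\int_0^\tau G=\tau P(\tau)$. Gauss quadrature and integration by parts give
$$\sum_iw_i\frac{1-a_i}{a_i}\,Y(a_i)^\top QG(a_i)=\int(1-\tau)P^\top Q(P+\tau P')=\frac12\int P^\top QP\ge c\|G\|^2.\tag{10}$$
Since $X-\Pi X$ is a multiple of $L_s$, we have $e(a_i)=QX(a_i)$. Skew-symmetry of $J$ then yields $X(a_i)^\top QG(a_i)\le C\|X\|$. Also $\|X-hY\|\le C(1+\|F\|)$. Thus (10) implies
$$\|G\|^2\le C\|X\|+C(1+\|F\|)\|G\|\le C(1+\|G\|)^{3/2},$$
which bounds $G$ and $F$.

For compact $\mathbb U$, the same bounds show that the feasible set of (DT-OCP) is compact. The cost is continuous on it. ∎

**Proposition 7.** *Let $H,J,R,B$ be smooth. For $x$ and $u_1,\dots,u_s$ in given compact sets and all sufficiently small $h$, (8) has a solution that depends continuously on $(x,u_1,\dots,u_s)$. We call it the principal solution. If $u_i=v(a_ih)$ for a smooth input $v$, it satisfies*
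$$x^+=x(h)+O(h^{2s}),\qquad\ell=\int_0^hv^\top y\,\mathrm dt+O(h^{2s}),\tag{11}$$
*where $x(\cdot),y(\cdot)$ solve (1) with $x(0)=x$. The constants depend only on $s$, the system, the compact sets, and bounds for finitely many derivatives of $v$. Thus the GRR has order $2s-1$.*

*Proof.* The map $\mathcal T_h$ depends on $(G,F)$ only through $(hG,hF)$. On a sufficiently large fixed ball and for small $h$, all $\sigma_i$ equal $1$, and $\mathcal T_h$ is a self-map with Lipschitz constant $O(h)$. The contraction principle gives the principal solution and its continuity.

*Step 1: expansions.* Call a family $\phi=(\phi_h)$ of continuous functions on $[0,1]$ *graded* if, for every $r$,
$$\phi_h=\sum_{l<r}h^lp_l+O(h^r)\quad\text{uniformly on }[0,1],\qquad\text{with }p_l\in\mathbb P_l\text{ independent of }h.$$
The family $v(h\tau)$ is graded. Grading is preserved by sums, products, composition with smooth maps, and $\phi\mapsto h\int_0^\tau\phi$. It is also preserved by $\Pi$ and by interpolation at either set of nodes, because these operators map each $\mathbb P_l$ into itself. A graded $\phi$ satisfies $\phi-\Pi\phi=O(h^s)$ and $\int L\phi=O(h^{s-1})$.

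Suppose that $G$ and $F$ are graded. Then $Z$ is graded, and $hj=O(h^s)$ has an expansion in powers of $h$. Since $\kappa\in\mathbb P_s$, the family $X$ is graded, and so is $e$. Further,
$$\nabla H(x^+)-e(1)=\big[\nabla H(x^+)-\nabla H(X(1))\big]+\big[\nabla H(X(1))-e(1)\big]=O(h^s),$$
so $\hat e$ is graded. Hence $\mathcal T_h$ preserves grading. Its $r$-th iterate, started at zero, is within $O(h^r)$ of the principal solution. The principal solution is therefore graded.

*Step 2: the defect.* Call a family $\psi$ *negligible* if $\psi=O(h^s)$ and $\int\phi\psi=O(h^{2s-1})$ for every scalar graded $\phi$. Negligible families are closed under sums and under multiplication by graded families. The following families are negligible.

- Any $\psi=O(h^s)$ orthogonal to $\mathbb P_{s-2}$, because a graded $\phi$ is within $O(h^{s-1})$ of $\mathbb P_{s-2}$. This covers $X-Z$, $\nabla H(X)-e$ and $\hat e-e$.
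- $\Phi(X)-\Phi(Z)=\Phi'(Z)(X-Z)+O(h^{2s})$, for any smooth map $\Phi$.
- The interpolation error $\psi$ of a graded family at the Gauss or Radau nodes. Indeed, $\psi=O(h^s)$, and $\phi\psi$ is graded and vanishes at the nodes. As both rules are exact on $\mathbb P_{2s-2}$, it follows that $\int\phi\psi=O(h^{2s-1})$.

By (8), $G-F-f(Z,v(h\tau))$ is therefore negligible. Let $g\in\mathbb P_{s-1}$ interpolate $v(h\tau)^\top B(X)^\top e$ at the Gauss nodes, and put $\eta(\tau)=h\int_0^\tau g$. Then $\eta(1)=\ell$, and $g-v(h\tau)^\top B(Z)^\top\nabla H(Z)$ is negligible as well.

*Step 3: the error.* Let $\varphi(t_1,t_0,\cdot)$ be the flow of (1), augmented by $\dot\eta=v^\top y$. Put $\tilde Z=(Z,\eta)$, and let $\delta$ be the pair of negligible defects from Step 2. Differentiating $\varphi(h,h\tau,\tilde Z(\tau))$ in $\tau$ gives
$$\tilde Z(1)-\varphi(h,0,\tilde Z(0))=h\int\partial_3\varphi(h,h\tau,\tilde Z(\tau))\,\delta(\tau)\,\mathrm d\tau.$$
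The matrix in the integrand is graded, so the right-hand side is $O(h^{2s})$. Only finitely many Taylor coefficients enter these estimates, which gives the stated uniformity. ∎

## 5. Dissipativity and turnpike via the GRR

From now on, (DT-OCP) refers to the GRR.

**Assumption 8.** There are a subspace $\mathcal D$ containing $\operatorname{ran}R(x)$ for all $x$, a matrix $W=W^\top\ge0$ and a number $\nu\ge0$ such that:

1. $H(x)+\frac12x^\top Wx$ is convex on every translate of $\mathcal D$;
2. $R(x)WR(x)\le\nu R(x)$ for all $x$.

If $H$ is convex along $\mathcal D$, we take $W=0$ and $\nu=0$, and $R$ is unrestricted. This covers all Hamiltonians in [1]. The assumption also holds whenever $\nabla^2H$ is bounded below and $R$ is bounded.

**Theorem 9.** *Let Assumption 8 hold and let $h\nu\le1$. Put*
$$\gamma_h=\frac1{s^2}\Big(1-\frac{h\nu}{4s-2}\Big)\ge\frac1{2s^2}.$$
*Then every GRR step, from any state and with any inputs, satisfies*
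$$H(x^+)-H(x)\le\ell-\gamma_hh\,d(x^+).\tag{12}$$
*If (3) holds, then (DT-OCP) is strictly dissipative with respect to $\mathcal M$, with $S=H+\gamma_hh\,d$ and $\tilde\alpha=\gamma_hh\,\alpha$. The dissipation inequality holds along all trajectories. For $\nu=0$, the step size is arbitrary and $\gamma_h=1/s^2$.*

*Proof.* Let $E=\sum_ib_i\hat e(c_i)^\top R_i\hat e(c_i)$. Since $j=\sum_ib_iL(c_i)F(c_i)\in\mathcal D$, item 1 gives $\beta\ge-\frac{h^2}2j^\top Wj$. The Cauchy–Schwarz inequality, Radau quadrature, item 2 and $\sigma_i\le1$ give
$$j^\top Wj\le\frac1{2s-1}\int F^\top WF=\frac1{2s-1}\sum_ib_i\,\hat e(c_i)^\top R_iWR_i\hat e(c_i)\le\frac{\nu E}{2s-1}.$$
By (9), $D\ge s^2\gamma_hhE$. All terms of $E$ are nonnegative. The last one equals $d(x^+)/s^2$, because $R_s=R(x^+)$ and $\hat e(1)=\nabla H(x^+)$. This proves (12), which can be rewritten as
$$S(x^+)-S(x)\le\ell-\gamma_hh\,d(x).$$
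Now apply (3). ∎

The loss of the factor $s^2$ relative to (2) cannot be avoided.

**Proposition 10.** *Consider any discretization of $\dot x=-x+u$, $y=x$, $H=x^2/2$ that satisfies (11) uniformly for bounded initial states and for polynomial inputs of degree less than $s$ with bounded coefficients. If it satisfies $H(x^+)-H(x)\le\ell-\gamma h\,d(x^+)$ for all such data and all small $h$, then $\gamma\le1/s^2$.*

*Proof.* Take $x(t)=h^{s-1}\kappa'(t/h)$ and $v=\dot x+x$. For $h\le1$, these are polynomials of degree less than $s$ with bounded coefficients. By (7), $\int(\kappa')^2=\kappa'(1)=s^2$. Hence (2) and (11) give
$$\ell-H(x^+)+H(x(0))=\int_0^hx(t)^2\,\mathrm dt+O(h^{2s})=s^2h^{2s-1}+O(h^{2s}).$$
On the other hand, $h\,d(x^+)=s^4h^{2s-1}(1+o(1))$. Let $h\to0$. ∎

A turnpike bound that is uniform in $h$ requires discrete trajectories that meet the end points exactly, at uniformly bounded cost. We derive their existence from the continuous-time system. Given a lossless steady state $(\bar x,\bar u)$, let $\mathcal C$ be the set of states that can be steered to $\bar x$, and let $\mathcal R$ be the set of states reachable from $\bar x$. Both sets refer to (1) with bounded measurable $\mathbb U$-valued inputs.

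**Assumption 11.** The data $H,J,R,B$ are smooth, and $\mathbb U$ is closed and convex with nonempty interior. There are a lossless steady state $(\bar x,\bar u)$ and a nonempty open set $O\subset\mathcal C$ whose points are reachable from $\bar x$ by piecewise constant $\mathbb U$-valued inputs.

By the inverse function theorem, such a set $O$ exists if $\bar u\in\operatorname{int}\mathbb U$ and the linearization at $(\bar x,\bar u)$ is controllable. The next proof adapts the normal-reachability argument of Sussmann [17].

**Lemma 12.** *Let Assumption 11 hold, and let $z_0\in\mathcal C$ and $z_1\in\mathcal R$. There are $T,\varepsilon,h_0,\Lambda>0$ with the following property. If $h\le h_0$, $\|z_0'-z_0\|\le\varepsilon$ and $\|z_1'-z_1\|\le\varepsilon$, then some GRR trajectory of length $\lceil T/h\rceil$ and cost at most $\Lambda$ joins $z_0'$ to $z_1'$.*

*Proof.* Let $\Gamma_q(t,v)$ be the state reached from $\bar x$ by applying constant inputs $v_1,\dots,v_q\in\mathbb R^m$ for times $t_1,\dots,t_q>0$. Each $\Gamma_q$ is smooth on an open set. By Sard's theorem, some point of $O$ is a regular value of all $\Gamma_q$. By assumption, it is attained for some $q$ with all $v_i\in\mathbb U$. After a small perturbation, $\Gamma_q$ is a submersion at a point with all $v_i\in\operatorname{int}\mathbb U$ and with image $z\in O$.

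A local right inverse of $\Gamma_q$ gives inputs that steer $\bar x$ to each point near $z$. We give them a common duration by first waiting at $\bar x$. We precede them by a fixed input steering $z_0$ to $\bar x$, and follow them by a fixed input steering $z$ through $\bar x$ to $z_1$. The flow of the last input is a local diffeomorphism.

We thus obtain $T,r>0$ and inputs $v^p$, indexed by the closed ball $\mathbb B$ of radius $2r$ about $z_1$, such that $v^p$ steers $z_0$ to $p$ in time $T$. These inputs are uniformly bounded and depend continuously on $p$ in $L^1$. Their trajectories lie in a compact set. Extend the inputs by $\bar u$ beyond $T$.

Let $v_k^p\in\mathbb U$ be the mean of $v^p$ over $[kh,(k+1)h]$. Starting at $z_0'$, take $\lceil T/h\rceil$ principal GRR steps, using $v_k^p$ at all stages of step $k$. On a compact neighborhood of the trajectories, Proposition 7 gives
$$x_{k+1}=x_k+hf(x_k,v_k^p)+O(h^2),\qquad\ell_k=O(h).$$
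The exact trajectory satisfies the same recursion, because $f$ is affine in the input. By the discrete Gronwall inequality, the steps remain in this neighborhood when $h$ and $\|z_0'-z_0\|$ are small. Their total cost is then uniformly bounded. Their end point $\Psi(p)$ is continuous in $p$, and
$$\|\Psi(p)-p\|\le C(h+\|z_0'-z_0\|).$$
Choose $\varepsilon\le r$ and $h_0$ so small that also $C(h_0+\varepsilon)\le r$. Then $p\mapsto z_1'+p-\Psi(p)$ maps $\mathbb B$ into itself. Brouwer's theorem gives a fixed point, and there $\Psi(p)=z_1'$. ∎

**Theorem 13.** *Let Assumption 8 hold, let $s\ge1$, and let $h\nu\le1$.*

*(a) Let $(\bar x,\bar u)$ be a lossless steady state. Suppose that GRR trajectories of lengths $k_1,k_2$ and total cost $\Lambda$ join $x_0$ to $\bar x$ and $\bar x$ to $x_f$. Then there is $C$, independent of $N$, such that every near-optimal trajectory satisfies*
$$h\sum_{k=0}^Nd(x_k)\le C.\tag{13}$$
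*For $N\ge k_1+k_2$, one can take $C=h\,d(x_0)+\gamma_h^{-1}\big(\Lambda+1+H(x_0)-H(x_f)\big)$.*

*(b) Let Assumption 11 hold, and let $K_0\subset\mathcal C$ and $K_f\subset\mathcal R$ be compact. There are $h_0,T_0,C>0$ such that, for all*
$$h\le h_0,\qquad Nh\ge T_0,\qquad x_0\in K_0,\qquad x_f\in K_f,$$
*the problem (DT-OCP) is feasible and every near-optimal trajectory satisfies (13).*

*If (3) holds, then in both cases*
$$h\sum_{k=0}^N\alpha(\operatorname{dist}(x_k,\mathcal M))\le C.\tag{14}$$

*Proof.* Summing (12) along any feasible trajectory gives
$$\gamma_hh\sum_{k=1}^Nd(x_k)\le\sum_{k=0}^{N-1}\ell_k+H(x_0)-H(x_f).\tag{15}$$
In particular, the infimum of a feasible problem is finite.

(a) We use the usual comparison trajectory, as in [1, 2]. For $N\ge k_1+k_2$, go to $\bar x$, wait there, and go on to $x_f$. Waiting costs nothing by Lemma 5(iii), so the infimum is at most $\Lambda$. Now (15) gives (13) with the stated constant. Each of the finitely many shorter horizons is either infeasible or has a finite infimum, and (15) applies again.

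(b) Apply Lemma 12 to the pairs $(z_0,\bar x)$ with $z_0\in K_0$ and to the pairs $(\bar x,z_1)$ with $z_1\in K_f$. Finitely many of the resulting balls cover $K_0$ and $K_f$. Hence there are $h_0,T_0,\Lambda$ such that the hypothesis of (a) holds for all $h\le h_0$, $x_0\in K_0$ and $x_f\in K_f$, with $(k_1+k_2)h\le T_0$ and cost at most $\Lambda$. Since $\gamma_h^{-1}\le2s^2$, the constant in (a) is uniform.

Finally, (14) follows from (13) and (3). ∎

By (14), the total time spent at distance at least $\varepsilon$ from $\mathcal M$ is at most $C/\alpha(\varepsilon)$. In case (b), this bound does not deteriorate as the grid is refined.

**Remark 14.** Estimate (13) needs neither (3) nor any regularity of $\mathcal M$. It also yields a result under local hypotheses like those of [1]. Suppose that $r=R^{1/2}\nabla H$ is $C^1$ and has constant rank near $\mathcal M$. The constant rank theorem gives $\|r\|\ge c\operatorname{dist}(\cdot,\mathcal M)$ near each point of $\mathcal M$. Near any other point, $\|r\|$ is bounded away from zero. So the inequality holds on every compact set, with a constant depending on the set. If the optimal trajectories stay in a compact set, (13) therefore bounds $h\sum_k\operatorname{dist}^2(x_k,\mathcal M)$.

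The same argument, applied to $r_h$, shows that for the DDR item 2 of Section 2 can be dropped when item 3 is kept. By Proposition 3, the two items cannot both be dropped.

## 6. Examples

*Example 1.* The nonlinear example of [1, Section 6], taken from [3], is
$$\dot x_1=x_2-\tfrac12(4\|x\|^2+1)^2x_1+u,\qquad\dot x_2=-2x_1,\qquad H=x_1^2+\tfrac12x_2^2.$$
We take $|u|\le50$, as in [3]. In [1], the hypotheses on optimal trajectories are not verified, and a turnpike is observed numerically at the line $2x_1+x_2=0$.

Here $d=(4\|x\|^2+1)^2x_1^2$. Thus $\mathcal M=\{x_1=0\}$, condition (3) holds with $\alpha(r)=r^2$, and $\nu=0$. The linearization at the origin is controllable, so Assumption 11 holds. By LaSalle's principle, all free motions converge to the origin, and hence $\mathcal C=\mathbb R^2$.

The target $(1,1)$ used in [1] lies in $\mathcal R$. First move from the origin to $(0,1.1)$ by increasing $x_2$ slowly, with $x_1=-\dot x_2/2$. Then follow $x_1=10t$, $x_2=1.1-10t^2$ for $0\le t\le0.1$. On this arc $\|x\|^2\le2$ and $0<u\le49.5$.

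By Proposition 6 and Theorem 13(b), for every $s$, all small $h$ and all large $Nh$, optimal trajectories exist and satisfy
$$h\sum_kx_{1,k}^2\le C.$$
The constant is uniform for initial states in any compact set.

*Example 2.* We return to (6), where the DDR fails, and fix any $s$ and $h$. The point $x_0=(0,1)$ is a lossless steady state. To apply Theorem 13(a), we must join it to $(0,-1)$.

Since the inputs are free, the $\xi$-component of $Z$ can be any polynomial in $\mathbb P_s$ with the given initial value. By Lemma 5(ii) and (8), it determines the $\xi$-components of $F$, $G$ and $X$ continuously. The equation for $\zeta$ is then Gauss collocation for a linear skew-symmetric system. It is uniquely solvable by (10), and it rotates $\zeta$.

Holding the $\xi$-component of $Z$ at a small constant $\xi_*>0$ gives one small frequency $\omega>0$ at all Gauss nodes. The rotation angle is then $h\omega+O(\omega^2)>0$. Now move $\xi$ linearly from $0$ to $\lambda\xi_*$ in one step, hold it for $k$ steps, and return to $0$ in one step. The total angle is continuous in $\lambda\in[0,1]$ and vanishes at $\lambda=0$. For large $k$ it exceeds $\pi$ at $\lambda=1$. So it equals $\pi$ for some $\lambda$.

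Hence $\sum_k\operatorname{dist}^2(x_k,\mathcal M)$ is bounded in $N$ along all near-optimal GRR trajectories. For the DDR, it grows at least like $N^2$.

*Example 3.* Consider a smooth mechanical system with
$$H(q,p)=\tfrac12p^\top M(q)^{-1}p+V(q),\qquad R=\operatorname{diag}(0,R_p(q,p)),$$
canonical $J$, and any potential $V\ge0$. The Hamiltonian is convex in $p$, so Assumption 8 holds with $\nu=0$ even if $V$ is not convex. If $R_p\ge cI$ and $0<M\le c^{-1}I$, then $d\ge c^3\|p\|^2$. Theorem 9 gives strict dissipativity with respect to $\{p=0\}$, for every $s$ and every step size.

If all momenta are directly actuated and the inputs are unconstrained, then Assumption 11 holds with $\mathcal C=\mathcal R=\mathbb R^n$. Theorem 13(b) then bounds $h\sum_k\|p_k\|^2$, uniformly for end points in any compact set.

## 7. Conclusion

We constructed discretizations of every odd order that keep lossless pH systems lossless. When the Hamiltonian is convex along the damped directions, they transfer the continuous-time dissipation rate to the grid points with the best possible constant. Under a growth condition on this rate and a reachability condition, strict dissipativity and the turnpike property follow without assumptions on the optimal trajectories. Neither the DDR nor the energy-preserving Runge–Kutta methods of Proposition 2 achieve this. State constraints, and solvability for large steps with non-quadratic Hamiltonians, are not treated here.
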